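# A Short Convergence Proof of the Gauss Quadrature Method for Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Iqbal, Riaz and Arif showed that if $\|A^{-1}\|<1/7$ in the two-norm, then the absolute value equation $Ax-|x|=b$ has a unique solution, and their Gauss quadrature method converges to it from any starting point, provided that certain sign matrices are nonzero. We derive this theorem from one elementary inequality. Evaluated at the next iterate, the inequality gives convergence and the existence of a solution. Evaluated at a solution, it gives uniqueness and a linear rate. No separate solvability theorem is needed. The proof works whenever $\|A^{-1}\|<1/3$ and requires no assumption on the sign matrices.

**Keywords:** absolute value equation; Gauss quadrature method; generalized Newton method; global convergence

**MSC:** 65F10; 65H10

## 1. Introduction

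Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value equation (AVE) asks for $x\in\mathbb R^n$ such that

$$Ax-|x|=b, \tag{1}$$

the absolute value being taken componentwise. Rohn [1] studied the wider class $Ax+B|x|=b$. Mangasarian and Meyer [2] used the connection with linear complementarity problems to show that (1) is uniquely solvable when $\|A^{-1}\|<1$. Mangasarian [3] proved global convergence of the generalized Newton method for $\|A^{-1}\|<1/4$, assuming nonzero sign matrices. Bello Cruz et al. [4] required only $\|A^{-1}\|<1/3$; see also Griewank et al. [5]. Guo [6], partly following Lian et al. [7], explained why the stronger hypotheses of [3] are unnecessary.

Khan et al. [8] designed a Newton-type method based on Simpson's rule. Shi et al. [9] combined a Newton predictor with a two-point Gauss corrector and called the result the Gauss quadrature method (GQM). Their main result [9, Theorem 2] assumes that $\|A^{-1}\|<1/7$ and that the sign matrices at the quadrature nodes are nonzero. It concludes that (1) has a unique solution for every $b$, and that the GQM is well defined and converges to this solution from every starting point.

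We know of no other proof of that result. The original proof follows the same plan as [3,4,6] and the recent analysis of a Traub-type method by Kumar and Dhar [10]. A solution is first obtained from a separate solvability theorem, and the distance from the iterates to it is then estimated.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $s=\min_{\|v\|=1}\|Av\|$. Thus $s=1/\|A^{-1}\|$ for nonsingular $A$. We write $D(x)=\operatorname{diag}(\operatorname{sign}(x))$, where $\operatorname{sign}(0)=0$. Comparing components gives

$$\|D(x)\|\le 1,\qquad \big\|\,|y|-|x|\,\big\|\le\|y-x\|. \tag{2}$$

In this paper, the estimate that proves convergence also proves unique solvability, so the first stage of the usual plan disappears. The closest earlier argument is [4, Lemma 3]. Its proof contains our inequality (6) in the case where the step is a Newton step and $y$ is a known solution. The threshold $1/3$ and the contraction factor in Theorem 2 are also those found in [4] for Newton's method. Our simplification is to leave $y$ free and to take for it the next iterate. Constructing a zero from geometrically decreasing residuals is a classical idea; see Graves [11]. None of the cited results is assumed in the proofs below.

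## 2. Gauss Quadrature Method

Put

$$g(x)=Ax-|x|-b,\qquad g'(x)=A-D(x). \tag{3}$$

The function $g$ is continuous, and its zeros are the solutions of (1). We recall the method of [9], omitting the stopping test because we study the whole sequence.

**Algorithm 1 (GQM).** Choose $x^0\in\mathbb R^n$ and repeat the following steps for $k=0,1,2,\dots$

1. Compute the predictor $\eta^k=(A-D(x^k))^{-1}b$.
2. Form the nodes
$$\tau^k=\frac{\eta^k+x^k}{2}+\frac{\eta^k-x^k}{2\sqrt3},\qquad \Theta^k=\frac{\eta^k+x^k}{2}-\frac{\eta^k-x^k}{2\sqrt3}.$$
3. Compute the corrector $x^{k+1}=x^k-2\big(g'(\tau^k)+g'(\Theta^k)\big)^{-1}g(x^k)$.

The sequence is *well defined* if all these inverses exist. Set

$$E_k=\tfrac12\big(D(\tau^k)+D(\Theta^k)\big),\qquad M_k=A-E_k. \tag{4}$$

Then $g'(\tau^k)+g'(\Theta^k)=2M_k$, so Step 3 and (2) give

$$M_k(x^{k+1}-x^k)=-g(x^k),\qquad \|E_k\|\le1. \tag{5}$$

The predictor and the nodes enter the convergence argument only through (5).

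## 3. Analysis of Convergence

We begin with a standard bound, which covers the linear systems of both the predictor and the corrector.

**Lemma 1.** *If $s>1$ and $\|E\|\le1$, then $A-E$ is nonsingular and $\|(A-E)^{-1}\|\le 1/(s-1)$.*

**Proof.** For every $v$, we have $\|(A-E)v\|\ge\|Av\|-\|Ev\|\ge(s-1)\|v\|$. ∎

**Theorem 1.** *Let $\{x^k\}$ be a well-defined GQM sequence, and suppose that $2\|M_k^{-1}\|\le q$ for all $k$, where $q<1$. Then (1) has exactly one solution $\zeta$, the sequence converges to $\zeta$, and $\|x^{k+1}-\zeta\|\le q\|x^k-\zeta\|$ for all $k$.*

**Proof.** For every $y\in\mathbb R^n$, equations (3)–(5) give

$$
\begin{aligned}
g(y)+M_k(x^{k+1}-y)&=g(y)-g(x^k)-M_k(y-x^k)\\
&=E_k(y-x^k)-\big(|y|-|x^k|\big).
\end{aligned}
$$

Each of the last two terms has norm at most $\|y-x^k\|$, so

$$\big\|g(y)+M_k(x^{k+1}-y)\big\|\le 2\|y-x^k\|. \tag{6}$$

First take $y=x^{k+1}$. By (6) and (5),

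$$\|g(x^{k+1})\|\le 2\|x^{k+1}-x^k\|\le q\|g(x^k)\|. \tag{7}$$

Hence the residuals $g(x^k)$ and the steps $x^{k+1}-x^k$ are both $O(q^k)$. The steps are therefore summable, so $x^k$ has a limit $\zeta$, and $g(\zeta)=0$ by continuity.

Now take for $y$ any solution of (1). Since $g(y)=0$, inequality (6) gives

$$\|x^{k+1}-y\|\le 2\|M_k^{-1}\|\,\|x^k-y\|\le q\|x^k-y\|. \tag{8}$$

Thus $x^k\to y$, which forces $y=\zeta$, and (8) is the asserted rate. ∎

**Theorem 2.** *Let $A$ be nonsingular with $\|A^{-1}\|<1/3$. Then (1) has a unique solution $\zeta$ for every $b$. For every $x^0\in\mathbb R^n$, the GQM is well defined and converges to $\zeta$, with*

$$\|x^{k+1}-\zeta\|\le\frac{2\|A^{-1}\|}{1-\|A^{-1}\|}\,\|x^k-\zeta\|. \tag{9}$$

**Proof.** Here $s>3$. Lemma 1, applied with $E=D(x^k)$ and $E=E_k$, shows that every step is defined and that $2\|M_k^{-1}\|\le 2/(s-1)<1$. Apply Theorem 1 with $q=2/(s-1)$, which is the factor in (9). ∎

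**Remark 1.** Both theorems of [9] are special cases. The hypothesis of [9, Theorem 1] is $\|(2M_k)^{-1}\|<1/6$, so Theorem 1 applies with $q=2/3$. The hypothesis $\|A^{-1}\|<1/7$ of [9, Theorem 2] implies that of Theorem 2 and makes the factor in (9) less than $1/3$. The further assumption in [9] that $D(\tau^k)$ and $D(\Theta^k)$ are nonzero is not needed.

**Remark 2.** Besides an error recursion, the proof in [9] uses the solvability theorem of [2], a quadratic-form argument for nonsingularity, and the Banach perturbation lemma. A direct adaptation of the sharper Newton analysis in [4] would still use the first and the third of these. One could replace [2] by the contraction principle for $x\mapsto A^{-1}(|x|+b)$, but that brings in a second iteration with its own estimate. Above, existence and uniqueness both come from the inequality that is already needed for the rate, and the one-line Lemma 1 handles all the inverses.

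## 4. Numerical Results

The following two examples are computed exactly. They illustrate the hypotheses and play no part in the proofs. Large-scale experiments are reported in [9].

**Example 1.** Take $8x-|x|=7$ with $n=1$ and $x^0=-2$. Then $\eta^0=7/9$, and the nodes $(-11\pm25/\sqrt3)/18$ have opposite signs. Table 1 lists the iterates, whose residuals satisfy (7) with $q=2/7$.

**Table 1.** GQM iterates for Example 1.

| $k$ | $x^k$ | $g(x^k)$ | $\eta^k$ | $E_k$ |
|:-:|:-:|:-:|:-:|:-:|
| 0 | $-2$ | $-25$ | $7/9$ | $0$ |
| 1 | $9/8$ | $7/8$ | $1$ | $1$ |
| 2 | $1$ | $0$ | $1$ | $1$ |

Here $D(\tau^0)$ and $D(\Theta^0)$ are nonzero, but their sum vanishes. The first upper bound for $\|(2M_k)^{-1}\|$ printed in the proof of [9, Theorem 2] has the norm of this sum as a factor, so it fails in this case. Lemma 1 supplies a valid replacement.

**Example 2** ([9, Example 3]). Let $A=\operatorname{tridiag}(-1,8,-1)\in\mathbb R^{n\times n}$ with $n\ge2$. This matrix is symmetric positive definite, and its smallest eigenvalue is

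$$s=8-2\cos\frac{\pi}{n+1}\in(6,7].$$

The condition $\|A^{-1}\|<1/7$ therefore fails. Theorem 2 still applies, with a factor below $2/5$ for every such $n$, every $b$ and every $x^0$.

## 5. Conclusions

For $\|A^{-1}\|<1/3$, two substitutions in inequality (6) prove both the unique solvability of the AVE and the global linear convergence of the GQM. This includes the main theorem of [9].

The argument uses nothing about $E_k$ except $\|E_k\|\le1$, which holds for every convex combination of sign matrices. Both theorems therefore remain true, with the same proofs, if $M_k$ is an average of values of $g'$ with any nonnegative weights summing to one. In particular, they cover the three-point Gauss corrector that Shi et al. suggested for further study. We do not claim that the constant $1/3$ is optimal.
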